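# A Short Proof of the Separation Between Private and Public Coins in Distribution Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiesa and Gur (ITCS 2018) showed that interaction with an untrusted prover can make a distribution tester exponentially more efficient, but that the gain is at most quadratic if the tester's coins are public.

We give a short proof of both statements, whose only external ingredient is Hoeffding's inequality. A public-coin protocol is emulated by taking empirical averages, with no error reduction and no recursion over rounds. The separation then follows from a birthday bound, which replaces a reduction from communication complexity and saves a logarithmic factor. The same averaging argument derandomizes MA distribution testers with a constant-factor overhead in samples.

**Keywords:** distribution testing; interactive proofs; public coins

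## 1 Introduction

A distribution tester sees independent samples from an unknown distribution $\mathcal D$ on $n$ elements. It must tell whether $\mathcal D$ belongs to a set $\Pi$ or is $\varepsilon$-far from it [BFRSW00; GR11]. Chiesa and Gur [CG18] asked what such a tester gains from talking to a prover who knows $\mathcal D$ but may lie. Their model has since been developed in many directions; see, e.g., [HR22; Her24; GR25; DDTZ26].

In classical interactive proofs, the verifier loses little by making its coins public [GS86]. The main result of [CG18] is that this fails for distributions: general interactive testers (*IP distribution testers*) can be exponentially more efficient than public-coin ones (*AM distribution testers*). In this work we give a simpler proof of that result.

### 1.1 Private and public coins

In the introduction, $\varepsilon$ is a small constant, and $s_\Pi$ is the number of samples needed to test $\Pi$ without a prover. The result has two parts. The first limits public-coin protocols for every property.

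**Theorem 1.1** ([CG18, Theorem 1.5 and Lemma 6.6]; see Theorem 3.5)**.** *If a property $\Pi$ has an AM distribution tester with communication $c\ge1$, sample complexity $s$, and any number of rounds, then $c\cdot s=\Omega(s_\Pi)$.*

The second shows that private coins escape this limit.

**Theorem 1.2** ([CG18, Theorems 1.4 and 6.1]; see Theorem 3.1)**.** *There is a property $\Pi$ of distributions on $n$ elements such that:*

1. *$\Pi$ has a one-round IP distribution tester with $O(\log n)$ communication and $O(1)$ samples; yet*
2. *$s_\Pi=\Omega(\sqrt n)$, and every AM distribution tester for $\Pi$ with communication $c\ge 1$ and sample complexity $s$ has $c\cdot s=\Omega(\sqrt n)$.*

We prove Theorem 1.2 for the same property as [CG18], where the bounds in Item 2 are $\Omega(\sqrt n/\log n)$.

### 1.2 Comparison with earlier proofs

The closest earlier argument is that of [CG18], and we know of no simpler one in the later literature. Jeronimo, Magrafta, Slote, and Wu [JMSW24] prove tight public-coin lower bounds for the specific problem of estimating support size, using fast mixing on high-dimensional expanders. Table 1 shows what our proof removes from the original.

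| Step | [CG18] | This work |
|---|---|---|
| Emulating public coins | error reduction, a majority vote for each transcript, a recursively evaluated interaction tree, and a product test along a random path | an empirical average for each transcript, and one threshold |
| Lower bound without a prover | reduction from simultaneous-message equality [BCG17], balanced codes, and the Newman–Szegedy theorem [NS96] | birthday bound |
| Derandomizing MA testers (a by-product) | randomness extraction, randomness reduction, a net of the simplex, and tolerant testing | the same empirical average |

*Table 1: Ingredients of the two proofs.*

Several ideas below are not ours. The separating property and its protocol are due to Chiesa and Gur, and the protocol is in the spirit of the one for graph non-isomorphism [GMW91]. Reusing one set of samples for all transcripts, with a union bound over them, is also their idea; it has a non-interactive antecedent in work of Gur and Rothblum [GR18]. Estimating finitely many means at once is the standard uniform convergence argument of learning theory [SB14, Chapter 4]. Our birthday bound adapts the folklore lower bound for uniformity testing. Our contribution is to show that these elementary tools suffice.

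### 1.3 Techniques

**Averaging in place of voting.** A single transcript of a correct protocol may be accepted with probability close to $1/2$. A majority vote on that transcript then has no predictable outcome. Its acceptance probability, however, can always be *estimated*.

With public coins, the success probability of any prover strategy is a convex combination of these acceptance probabilities, and the weights do not depend on $\mathcal D$. Hence estimates for the $2^c$ transcripts give equally accurate estimates for all strategies, even though there may be doubly exponentially many. The tester simply checks whether some strategy appears to succeed. Rounds play no role in the argument.

**Collisions in place of communication complexity.** Take many disjoint pairs of elements, and keep one random element from each pair. Until some pair is sampled twice, this looks exactly like keeping both elements of every pair. A repetition is unlikely with $o(\sqrt n)$ samples.

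### 1.4 Organization

Section 2 fixes the model. Section 3 contains the entire proof of Theorems 1.1 and 1.2. Section 4 records two by-products.

## 2 Preliminaries

**Distributions.** We write $\Delta([n])$ for the set of distributions on $[n]=\{1,\dots,n\}$, and $d_{\mathsf{TV}}$ for total variation distance. A *property* is a set $\Pi\subseteq\Delta([n])$. A distribution $\mathcal D$ is *$\varepsilon$-far* from $\Pi$ if $d_{\mathsf{TV}}(\mathcal D,\mathcal D')\ge\varepsilon$ for all $\mathcal D'\in\Pi$.

**Testers.** We use the model of [CG18]. The parameters $n$ and $\varepsilon$ are fixed, computation is free, and message lengths are prescribed by the protocol.

**Definition 2.1.** *An* IP distribution tester *for $\Pi$ is a randomized algorithm that draws independent samples from $\mathcal D$, exchanges messages with a prover, and satisfies the following conditions.*

1. *Completeness: if $\mathcal D\in\Pi$, some prover strategy makes it accept with probability at least $2/3$.*
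2. *Soundness: if $\mathcal D$ is $\varepsilon$-far from $\Pi$, every prover strategy makes it accept with probability at most $1/3$.*

*It is an* AM distribution tester *if its messages are fresh uniform bits, independent of its samples. It is an* MA distribution tester *if the only message is a proof string sent by the prover, and a* standard tester *if there are no messages. A deterministic MA distribution tester is an* NP distribution tester*.*

The *sample complexity* and *communication complexity* are the worst-case numbers of samples drawn and bits exchanged. By drawing unused samples, we may assume that a tester always draws the same number. A *round* is a message together with its reply.

**Strategies.** The prover does not see the samples. A *strategy* is a function from partial transcripts to next messages. Randomized strategies are mixtures of these and achieve nothing more. Knowing $\mathcal D$ helps the prover to choose a strategy, but the finite set of available strategies is the same for every $\mathcal D$.

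**Concentration.** We use one external result.

**Fact 2.2** (Hoeffding [Hoe63])**.** *If $X$ is the average of $t$ independent random variables with values in $[0,1]$, then $\Pr[\,|X-\mathbb E X|\ge\delta\,]\le2e^{-2t\delta^2}$ for every $\delta>0$.*

## 3 Separating IP from AM distribution testers

The separating property is the *isolated elements* property of [CG18]:
$$\Pi_{\mathsf{Isolated}}:=\{\mathcal D\in\Delta([n]) : \text{the support of }\mathcal D\text{ contains no two consecutive integers}\}.$$

**Theorem 3.1.** *Let $n\ge3$.*

1. *For every $\varepsilon\in(0,1]$, the property $\Pi_{\mathsf{Isolated}}$ has a one-round IP distribution tester with perfect completeness, sample complexity $O(1/\varepsilon)$, and communication complexity $O(\log(n)/\varepsilon)$.*
2. *For every $\varepsilon\in(0,1/2]$, every standard tester for $\Pi_{\mathsf{Isolated}}$ uses at least $\sqrt n/3$ samples. Moreover, every AM distribution tester for it, with communication complexity $c$, sample complexity $s$, and any number of rounds, satisfies $(c+2)\,s\ge\sqrt n/54$.*

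Section 3.1 proves Item 1, and Section 3.2 proves Item 2.

### 3.1 Upper bound with private coins

The tester shifts each sample by a secret random bit and asks the prover for the bits. The protocol is [CG18, Construction 6.3]. We analyze it by bounding the prover's success probability directly.

**Lemma 3.2.** *Let $k:=\lceil3/\varepsilon\rceil$. Then $\Pi_{\mathsf{Isolated}}$ has a one-round IP distribution tester with perfect completeness that uses $k$ samples and $k(\lceil\log_2(n+1)\rceil+1)$ bits of communication.*

**Construction 3.3.**

1. *The tester draws $q_1,\dots,q_k\sim\mathcal D$ and uniform bits $b_1,\dots,b_k$, and sends $y_j:=q_j+b_j$ for each $j\in[k]$.*
2. *The prover replies with $k$ bits.*
3. *The tester accepts if and only if the reply is $(b_1,\dots,b_k)$.*

*Proof of Lemma 3.2.* The complexity bounds are immediate. Set $\mathcal D(0)=\mathcal D(n+1)=0$.

*Completeness.* If $\mathcal D\in\Pi_{\mathsf{Isolated}}$, exactly one of $y_j-1$ and $y_j$ lies in its support, and this determines $b_j$.

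*Soundness.* Let $\mathcal D$ be $\varepsilon$-far from $\Pi_{\mathsf{Isolated}}$, and put
$$\mu:=\sum_{i=0}^{n}\min\{\mathcal D(i),\mathcal D(i+1)\}.$$
In each pair $\{i,i+1\}\subseteq[n]$, mark the element of smaller mass, choosing $i+1$ in a tie. The marked elements have total mass at most $\mu$. The set $S$ of unmarked elements contains no consecutive pair, and it contains the leftmost element of maximum mass. Thus $\mathcal D$ conditioned on $S$ is well defined and lies in $\Pi_{\mathsf{Isolated}}$. Its distance from $\mathcal D$ is $1-\mathcal D(S)\le\mu$, so $\mu\ge\varepsilon$.

A strategy $P\colon[n+1]^k\to\{0,1\}^k$ succeeds with probability
$$\sum_{y\in[n+1]^k}\ \prod_{j=1}^k\frac{\mathcal D(y_j-P(y)_j)}{2}\ \le\ \Bigg(\frac12\sum_{i=0}^{n}\max\{\mathcal D(i),\mathcal D(i+1)\}\Bigg)^{k}=\Big(1-\frac\mu2\Big)^k,$$
where the equality holds because the maxima and minima together sum to $2$. This is at most $e^{-\varepsilon k/2}<1/3$. $\square$

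### 3.2 Lower bound with public coins

We first treat testers without a prover, and then show how to remove the prover from any public-coin protocol.

**Proposition 3.4.** *For $n\ge3$ and $\varepsilon\in(0,1/2]$, every standard tester for $\Pi_{\mathsf{Isolated}}$ uses at least $\sqrt n/3$ samples.*

*Proof.* Let $m:=\lfloor n/3\rfloor\ge n/5$. For a uniform index $i\in[m]$, define:

- $\mathcal D_x$, for $x\in\{0,1\}^m$, as the distribution of $3i-2+x_i$;
- $\mathcal N$ as the distribution of $3i-2+b$, where $b$ is an independent uniform bit.

Each $\mathcal D_x$ lies in $\Pi_{\mathsf{Isolated}}$. Any member of $\Pi_{\mathsf{Isolated}}$ vanishes on an element of each pair $\{3i-2,3i-1\}$, hence on a set of $\mathcal N$-mass $1/2$. So $\mathcal N$ is $1/2$-far from the property.

Run a $k$-sample tester either on $\mathcal D_x$, for a uniformly random $x$, or on $\mathcal N$. In both experiments the indices $i_1,\dots,i_k$ are independent and uniform. Conditioned on any tuple of distinct indices, the $k$ added bits are also independent and uniform in both experiments. The two acceptance probabilities therefore differ by at most the probability that an index repeats. Hence $1/3\le\binom k2/m$, which gives $k\ge\sqrt{2m/3}\ge\sqrt n/3$. $\square$

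The next statement applies to every property and implies Theorem 1.1.

**Theorem 3.5.** *Suppose that $\Pi$ has an AM distribution tester $T$ with communication complexity $c$, sample complexity $s$, and any number of rounds. Then $\Pi$ has a deterministic standard tester, for the same $\varepsilon$, with sample complexity $18(c+2)s$.*

*Proof.* The messages of $T$ are independent of its samples, so we may let it draw the samples after the interaction. There are at most $2^c$ transcripts. For a transcript $\tau$ and a tuple $q\in[n]^s$, let $a(\tau,q)\in[0,1]$ be the probability, over any remaining coins, that $T$ accepts given $\tau$ and $q$. Put
$$a_{\mathcal D}(\tau):=\mathbb E_{q\sim\mathcal D^s}\,a(\tau,q).$$
Let $\nu_P$ be the distribution of the transcript when a strategy $P$ answers uniformly random messages. Then
$$\Pr[T\text{ accepts }\mathcal D\text{ when interacting with }P]=\mathbb E_{\tau\sim\nu_P}\,a_{\mathcal D}(\tau).\tag{1}$$
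Neither the function $a$ nor the distributions $\nu_P$ depend on $\mathcal D$, so the following tester needs no prover.

**Construction 3.6.** *Let $t:=18(c+2)$.*

1. Estimate. *Draw independent tuples $q^1,\dots,q^t\sim\mathcal D^s$. For every $\tau$, set $\hat a(\tau):=\frac1t\sum_{j=1}^t a(\tau,q^j)$.*
2. Decide. *Accept if and only if $\mathbb E_{\tau\sim\nu_P}\,\hat a(\tau)\ge1/2$ for some strategy $P$.*

This tester uses $ts$ samples and no coins. By Fact 2.2 and a union bound,
$$\Pr\Big[\exists\,\tau:\ |\hat a(\tau)-a_{\mathcal D}(\tau)|\ge\tfrac16\Big]\le2^c\cdot2e^{-t/18}\le2e^{-2}<\tfrac13.$$
Outside this event, for every $P$ the quantity in Step 2 differs from (1) by less than $1/6$. The tester is then correct:

- *Completeness.* If $\mathcal D\in\Pi$, then (1) is at least $2/3$ for some $P$, so the tester accepts.
- *Soundness.* If $\mathcal D$ is $\varepsilon$-far from $\Pi$, then (1) is at most $1/3$ for every $P$, so the tester rejects. $\square$

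*Proof of Theorem 3.1.* Item 1 is Lemma 3.2, and the first claim of Item 2 is Proposition 3.4. Applying that proposition to the tester from Theorem 3.5 gives $18(c+2)s\ge\sqrt n/3$. $\square$

**Remark 3.7.** The proof of Theorem 3.5 treats each input distribution separately, so it applies unchanged to promise problems. MA testers are special cases of AM testers, so it also gives the quadratic limit on non-interactive proofs [CG18, Claim 3.9].

## 4 Two further consequences of averaging

### 4.1 Derandomizing MA distribution testers

Chiesa and Gur [CG18, Theorem 4.1] turn an MA distribution tester with $s$ samples into an NP distribution tester with $O(\max\{s,(\log n+\log\log(1/\varepsilon))/\varepsilon\})$ samples. They credit [Gol17, Chapter 11] for the case without proofs. Their method extracts random bits from the samples. Averaging makes extraction unnecessary and removes the second term. It does not preserve running time, which the model does not measure.

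**Proposition 4.1.** *An MA distribution tester with proof length $p$ and $s$ samples can be replaced by an NP distribution tester with proof length $p$ and $36s$ samples.*

*Proof.* A transcript is now just a proof string $\pi$. Given $\pi$, compute $\hat a(\pi)$ as in Construction 3.6 with $t=36$, and accept if and only if $\hat a(\pi)\ge1/2$. By Fact 2.2, $|\hat a(\pi)-a_{\mathcal D}(\pi)|<1/6$ with probability at least $1-2e^{-2}>2/3$. In that event the new tester accepts if $a_{\mathcal D}(\pi)\ge2/3$ and rejects if $a_{\mathcal D}(\pi)\le1/3$. $\square$

### 4.2 Counting only the prover's bits

Theorem 1.1 remains true if the public coins are not counted as communication.

**Proposition 4.2.** *If $\Pi$ has an AM distribution tester with $s$ samples in which the prover sends $p$ bits in total, then $s_\Pi=O((p+1)s)$.*

*Proof.* Let $\delta:=1/36$. Run Construction 3.6 with $t=O(p+1)$ chosen so that $2^{p+1}e^{-2t\delta^2}\le\delta$. For a sequence $\rho$ of public coins, let $Z_\rho\in[0,1]$ be the maximum of $|\hat a(\tau)-a_{\mathcal D}(\tau)|$ over the at most $2^p$ transcripts with coins $\rho$.

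Fact 2.2 and a union bound give $\Pr[Z_\rho\ge\delta]\le\delta$, so $\mathbb E Z_\rho\le2\delta=1/18$. Let $Z$ be the average of $Z_\rho$ over all $\rho$. By Markov's inequality, $Z<1/6$ with probability at least $2/3$.

The coins are uniform under every $\nu_P$, so for every $P$ the quantity in Step 2 differs from (1) by at most $Z$. Completeness and soundness follow as in Theorem 3.5. $\square$
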